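# The Cost of a Shared Weight Distribution in Multiview Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract—** Boost.SH and its bandit variants train all views under one shared weight distribution. We show what this can cost in test error when the views are conditionally independent. For a single pass over many one-bit views with vanishing edges, we find the exact error exponent. Let the Bayes error be $\varepsilon_*$, and let the sample have $\varepsilon_*^{-\kappa+o(1)}$ examples, where $0\le\kappa\le1$, and at least as many examples as views. Under mild growth conditions, the test error is $\varepsilon_*^{G+o(1)}$ with $G=(\sqrt{2+2\kappa}-\sqrt\kappa)^{-2}$. Independent weights attain $G=1$ throughout. Thus, sharing halves the exponent at polynomial sample sizes, and it takes exponentially many examples to recover it. We also find the exact exponent of uniformly random view selection, for equal, slowly vanishing edges and polynomial samples. Finally, we construct an example in which no stopping time removes an exponential gap in sample size, whether view selection is greedy, has small regret, or explores at a rate of at least 0.01.

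**Index Terms—** Boosting, error exponents, lower bounds, multiarmed bandits, multiview learning, sample complexity.

## I. INTRODUCTION

Combining views is most attractive when they are independent given the label, because the Bayes error can then fall exponentially with their number. Peng *et al.* [1] cite this setting in motivating Boost.SH and its bandit variants, rBoost.SH and eBoost.SH. All three keep a single weight distribution for all views. The analysis in [1] bounds the training error. Its experiments favor the shared distribution over a baseline, iBoost, that keeps one distribution per view.

We ask how well the shared distribution can generalize. If the weights were kept on the population, sharing would be harmless in the basic model of independent noisy bits. Reweighting by one view would leave the other edges unchanged, and one pass would produce the Bayes classifier. On a sample, however, the weights concentrate on few examples, and later edges are measured with noise. Boosting resists this concentration by fitting the heavy examples. At polynomial sample sizes, we show that the two effects balance when the noise in the edges is exactly as large, in mean square, as the edges themselves.

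Our contributions are as follows.

1) For one pass over $M$ one-bit views with small edges, we determine the limiting error exponent, for sample sizes from polynomial to exponential and for every shrinkage factor $\nu\in[0,1]$. At polynomial sizes $n\ge M$, it is a fraction $1-\nu/2$ of the Bayes exponent. The update in [1] has $\nu=1$.

2) For rBoost.SH and eBoost.SH with uniform selection, run for $\rho M$ rounds, the fraction is $\rho/(\rho+2)$, against $1-e^{-\rho}$ for independent weights. This assumes equal edges $M^{-a}$ with $0<a<1/10$, and covers all polynomial sizes $n\ge M$.

3) We construct distributions on which independent weights reach error $\varepsilon$ with $O(\log^3(1/\varepsilon))$ examples, while shared weights fail at every sample size from there to $\varepsilon^{-\Omega(1)}$, at every stopping time. This covers Boost.SH, and both bandit variants with exploration rate $\gamma\ge0.01$.

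Section II reviews earlier work, and Section III fixes the algorithms. Sections IV–VI present the three results, and Section VII concludes. The proofs are in the appendices.

## II. RELATED WORK

In [2], naive Bayes is shown to approach its limiting error with logarithmically many examples in the dimension, whereas logistic regression may need linearly many. Our comparison is in the same spirit, since independent weights on one-bit views give a naive Bayes classifier. Here, however, the number of examples that shared weights need is exponential in the total information of the views. Voting over many weak, conditionally independent bits is studied in [3]. In [4], sparse interpolation is shown to lose the benefit of such averaging in regression, an effect related to our third result.

Boosting with diverse base classifiers is analyzed in [5], and one-pass boosting in [6]. The latter also gives a source on which skipping poor classifiers helps greatly. Our first result concerns a different loss, which comes entirely from reusing a finite sample.

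In [7], AdaBoost is shown to be suboptimal by a logarithmic factor in worst-case sample complexity. In [8], exact asymptotics are obtained for the maximum-margin limit of boosting when dimension and sample size are proportional. We follow the iterates themselves, at full step size, in a regime of exponentially small error. We know of no earlier exact test-error exponent for these iterates. The factors $1/2$ and $1-\nu/2$ also occur in guarantees on the *training margin* [9], [10].

Several of our tools are borrowed. The relative entropy identity is standard in boosting [11]. The use of fractional moments and convexity comes from the random energy model and its relatives [12], [13]. The threshold at which the loss disappears agrees with the sample size needed for importance sampling [14]. The level-set argument in Lemma 2 is modeled on Gehring's lemma [15]. The additional difficulty here is feedback: each coefficient is computed from the weights that it then changes.

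## III. BOOSTING WITH SHARED AND INDEPENDENT WEIGHTS

We are given $n$ independent examples $(x_i,y_i)$ with $M$ views and labels uniform on $\{-1,+1\}$. Each view consists of one or two bits. Its base learner returns the bit, or negated bit, with the largest edge.

> **Algorithm 1** Boosting with a shared weight distribution
>
> **Input:** the sample, a view selection rule, and $\nu\in[0,1]$.
>
> 1) Let $w_1$ be uniform on the $n$ examples.
> 2) For $t=1,\dots,T$:
>    - a) Select a view and obtain $h_t$ from it using $w_t$. Put $\xi_{t,i}=y_ih_t(x_i)$.
>    - b) Put $\theta_t=\langle w_t,\xi_t\rangle$ and $\alpha_t=\frac12\ln\frac{1+\theta_t}{1-\theta_t}$.
>    - c) Put $w_{t+1,i}=w_{t,i}e^{-\nu\alpha_t\xi_{t,i}}/Z_t$, where $Z_t$ normalizes.
>
> **Output:** the sign of $F_T=\sum_t\alpha_th_t$.

The algorithms of [1] have $\nu=1$, and smaller $\nu$ corresponds to shrinkage [16]. Boost.SH selects the view with the largest edge. The bandit variants use the reward $r_t=1-\sqrt{1-\theta_t^2}$ and select each view with probability at least $\gamma/M$.

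By *independent weights* we mean that each view has its own weight vector, and that only the selected view's vector is updated, with $\nu=1$. With greedy selection, this is our reading of iBoost.

The test error is $\operatorname{err}(F)=P(yF(x)<0)+\frac12P(F(x)=0)$. The event $|\theta_t|=1$ has vanishing probability in all our results, and for definiteness we set $\alpha_t=0$ on it. We write
$$c_t=\ln\cosh\alpha_t,\qquad Q_t=\|w_t\|_2^2 .$$
For $\nu=1$, the exponential training loss is $\exp(-\sum_tc_t)$. The quantity $1/Q_t$ is the effective sample size. The symbols $o_P$ and $O_P$ denote orders in probability, and $C$ denotes an absolute constant.

## IV. ERROR ANALYSIS OF A SINGLE PASS

### A. Model

View $j$ is a bit that equals the label with probability $(1+\eta_j)/2$. These events are independent of each other and of the label. Put
$$\eta=\max_j|\eta_j|,\qquad \tau=\sum_j\eta_j^2,\qquad \ell=\ln n.$$
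Pure noise views, with $\eta_j=0$, are allowed. We consider sequences of problems with
$$\eta\to0,\quad \tau\to\infty,\quad \ln M=o(\min\{\tau,1/\eta\}),\quad \frac Mn=o(\tau),\quad \frac{2\ell}{\tau}\to\kappa<\infty. \tag{1}$$
For instance, one may take $\eta_j=M^{-1/4}$ and any $n\ge M$ for which the last limit exists. The Bayes error is $\varepsilon_*=e^{-\tau/2+o(\tau)}$ (Appendix C), so $n=\varepsilon_*^{-\kappa+o(1)}$.

In a single pass, $T=M$ and round $t$ uses view $t$. Negating $h_t$ does not change $\alpha_th_t$, so we take $h_t$ to be the bit itself and allow negative edges. The case $\nu=0$ then coincides with independent weights.

### B. Error Exponent

The first lemma bounds the progress of boosting by the edges measured under an earlier weight vector.

**Lemma 1:** In Algorithm 1, suppose that $|\langle w_{t_0},\xi_t\rangle|\le1/2$ for $t_0\le t\le t_1$. Then
$$\sum_{t=t_0}^{t_1}c_t\le4\sum_{t=t_0}^{t_1}\langle w_{t_0},\xi_t\rangle^2 .$$

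It implies that rounds with large edges contribute little.

**Lemma 2:** For a single pass under (1), with $\delta=\eta^{1/8}$,
$$\mathbb E\sum_tQ_t=O(\tau),\qquad \sum_tc_t=O_P(\tau),\qquad \sum_{t:|\theta_t|>\delta}c_t=o_P(\tau).$$

The proofs are in Appendices A and B. We can now state the main result.

**Theorem 3:** Fix $\nu\in[0,1]$ and assume (1). After a single pass, $\ln\operatorname{err}(F_M)/\ln\varepsilon_*$ converges in probability to
$$G(\kappa,\nu)=\begin{cases}\left(\dfrac{2-\nu}{\sqrt{4-2\nu+2\kappa/\nu}-\sqrt\kappa}\right)^2,&\kappa<\nu^2,\\[2ex] 1,&\kappa\ge\nu^2.\end{cases}$$
Moreover, $\tau^{-1}\sum_tQ_t\to1/G(\kappa,\nu)-1$ in probability.

The proof is in Appendix C. For the update of [1] and $\kappa\le1$, the limit is $(\sqrt{2+2\kappa}-\sqrt\kappa)^{-2}$. Table I lists some values.

**TABLE I.** Fraction of the Bayes exponent attained in one pass

| $\kappa$ | 0 | 0.01 | 0.1 | 0.25 | 0.5 | 1 |
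|---|---|---|---|---|---|---|
| Shared weights | 0.50 | 0.57 | 0.73 | 0.86 | 0.95 | 1 |
| Independent weights | 1 | 1 | 1 | 1 | 1 | 1 |

At polynomial sample sizes, shared weights do only as well as the Bayes classifier would with half the information. They need $\varepsilon_*^{-1+o(1)}$ examples to close the gap. The last assertion of the theorem explains why. With equal edges and $\kappa=0$, the average of $Q_t$ is $(1+o_P(1))\eta^2$. The effective sample size is thus $1/\eta^2$, in harmonic mean, and does not grow with $n$.

The theorem also measures the benefit of shrinkage. It raises the fraction at $\kappa=0$ to $1-\nu/2$, and lowers the critical sample size to $\varepsilon_*^{-\nu^2+o(1)}$.

## V. ERROR ANALYSIS OF RANDOM VIEW SELECTION

With $\gamma=1$, both rBoost.SH and eBoost.SH select views uniformly and independently. Views are then revisited, and the weights depend on the data of the selected view.

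**Theorem 4:** Fix $0<a<1/10$ and $\rho>0$. In the model of Section IV, let every $\eta_j$ equal $\eta=M^{-a}$, and let $M\to\infty$ with $n\eta^2\to\infty$ and $\ln n=o(\eta^{-1/2})$. Run $T=\lfloor\rho M\rfloor$ rounds with uniform selection. Then, in probability,
$$\frac{\ln\operatorname{err}(F_T)}{\ln\varepsilon_*}\to\begin{cases}\rho/(\rho+2)&\text{with shared weights and }\nu=1,\\ 1-e^{-\rho}&\text{with independent weights.}\end{cases}$$

The proof is in Appendix D. As $\rho\to0$, the ratio of the two limits tends to $1/2$, in agreement with Theorem 3. Further rounds repair the loss, but slowly. To obtain a fraction $1-\zeta$ of the Bayes exponent, shared weights need $2/\zeta-2$ rounds per view, and independent weights need $\ln(1/\zeta)$.

## VI. A LOWER BOUND FOR EVERY STOPPING TIME

When the views differ in quality, further rounds need not repair the loss. Let $M=k^3$ and $\eta=10^{-4}/k$. There are $k$ *strong* views, each a bit that is correct with probability $7/8$. The other views are *weak* and have two bits each. Both bits are correct with probability $2\eta$, and both are wrong with probability $\eta$. Otherwise exactly one is correct, each with equal probability. These patterns are independent across views and of the label.

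**Theorem 5:** Let $k$ be sufficiently large and $k^3\le n\le e^{k/40}$. Each of the following holds with probability at least 0.9.

1) Independent weights with greedy selection give $\operatorname{err}(F_T)\le\exp(-10^{-5}k^2)$ for all sufficiently large $T$.

2) Algorithm 1 with $\nu=1$ gives $\operatorname{err}(F_T)\ge e^{-6k}$ for all $T$ simultaneously, provided that selection is greedy, or picks each view with conditional probability at least $0.01/M$ in every round.

3) For $\nu=1$ and any selection rule, $\operatorname{err}(F_T)\ge e^{-6k}$ at every $T$ at which the total reward is within $T/10$ of that of the best fixed view.

The proof is in Appendix E. For the target error $\varepsilon=e^{-7k}$, independent weights need $O(\log^3(1/\varepsilon))$ examples, while these shared-weight algorithms still fail with $\varepsilon^{-1/280}$. Part 2 includes the exploration rates used in the experiments of [1], with any set of experts. Part 3 shows that a bandit algorithm with a better regret bound would not help. The strong views separate the sample, so they never stop paying rewards, and collecting these rewards makes them dominate the vote.

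## VII. CONCLUSION

For small, conditionally independent edges and polynomial samples, one pass of the shared update attains exactly half the Bayes exponent. More examples, shrinkage, and random revisits reduce this loss at the rates given by Theorems 3 and 4. For views of unequal quality, a loss can persist at every stopping time.

These results are asymptotic in the number of views. They do not conflict with the training error bounds of [1] or with its experiments, which use at most ten views. We have not proved a lower bound for every selection rule, and the exact exponent for edges bounded away from zero remains open.

## APPENDIX A: PROOF OF LEMMA 1

Jensen's inequality gives $Z_t\le(\sum_iw_{t,i}e^{-\alpha_t\xi_{t,i}})^\nu=e^{-\nu c_t}$. Hence, for any distribution $u$ and $z_t=\langle u,\xi_t\rangle$,
$$\mathrm{KL}(u\|w_{t+1})-\mathrm{KL}(u\|w_t)=\nu\alpha_tz_t+\ln Z_t\le\nu(\alpha_tz_t-c_t). \tag{2}$$
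For $\nu>0$, taking $u=w_{t_0}$ and summing shows that $\sum_t(\alpha_tz_t-c_t)\ge0$. This also holds for $\nu=0$, where $z_t=\theta_t$ and $\alpha_t\theta_t\ge c_t$.

The convex conjugate of $\ln\cosh$ at $v\in[-1,1]$ is the relative entropy of a sign with mean $v$ from a fair sign. It is at most $v^2$. Therefore,
$$\alpha_tz_t\le c_t/2+2z_t^2\qquad\text{if }|z_t|\le1/2, \tag{3}$$
and the lemma follows. ∎

## APPENDIX B: PROOF OF LEMMA 2

The power series of $\alpha=\operatorname{artanh}\theta$ and $c=-\frac12\ln(1-\theta^2)$ give
$$0\le c-\theta^2/2\le|\theta|c,\qquad|\alpha-\theta|\le|\theta|c. \tag{4}$$
Let $\mathbb E_t$ denote expectation given the rounds before $t$. For distributions $u,u'$ determined by those rounds,
$$\mathbb E_t\langle u,\xi_t\rangle=\eta_t,\qquad \mathbb E_t\langle u,\xi_t\rangle\langle u',\xi_t\rangle=\eta_t^2+(1-\eta_t^2)\langle u,u'\rangle. \tag{5}$$
If $\|u\|_2^2\le4\eta^{3/2}$, then Hoeffding's inequality and (1) give the conditional bound
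$$P(|\langle u,\xi_t\rangle|>\delta)\le2\exp(-\eta^{-5/4}/32)=o(M^{-2}). \tag{6}$$

Put $\bar z_t=\langle w_1,\xi_t\rangle$. By (1), eventually $1/n\le\eta^2$. By (6) and Lemma 1, with probability $1-o(1/M)$,
$$\sum_t\theta_t^2\le2\sum_tc_t\le8\sum_t\bar z_t^2. \tag{7}$$
The last sum has expectation at most $\tau+M/n$, and $\sum_t\theta_t^2\le M$ always. Thus $\sum_tc_t=O_P(\tau)$ and $\mathbb E\sum_t\theta_t^2=O(\tau)$. By (5), $\mathbb E\sum_tQ_t=O(\tau)$.

Let $N(q)$ be the expected number of rounds with $Q_t>q$. Then $\int_0^1N(q)\,dq=O(\tau)$, so some deterministic $q\in[\eta^2,\eta^{3/2}]$ satisfies
$$qN(q)=O(\tau/\ln(1/\eta))=o(\tau).$$
Call round $t$ *heavy* if $Q_t>q$, and *light* otherwise. Round 1 is light. For heavy $t$, let $t^*$ be the first round of the run of consecutive heavy rounds containing $t$.

By (6), with probability tending to one, $|\theta_t|\le\delta$ in all light rounds, and $|\langle w_{t^*},\xi_t\rangle|\le\delta$ in all heavy rounds with $Q_{t^*}\le4q$. On this event, a light round multiplies each weight by at most $e^{2|\alpha_t|}\le2$, so every heavy round has $Q_{t^*}\le4q$. Applying Lemma 1 to each run gives
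$$\sum_{t:|\theta_t|>\delta}c_t\le4\sum_t\mathbf 1\{t\text{ heavy},\ Q_{t^*}\le4q\}\,\langle w_{t^*},\xi_t\rangle^2 .$$
The indicator is determined before round $t$. By (5), the right side has expectation at most $4(\eta^2+4q)N(q)\le20qN(q)=o(\tau)$. ∎

## APPENDIX C: PROOF OF THEOREM 3

*1) A large deviation fact.* We use the following case of the Gärtner–Ellis argument. Suppose that
$$\tau^{-1}\ln\mathbb Ee^{-\lambda Y}\to\lambda^2v/2-\lambda\mu \tag{8}$$
for a dense set of $\lambda\in(0,2)$, where $0<\mu\le v$. Then $P(Y<0)$ and $P(Y\le0)$ are both $\exp(-\tau\mu^2/(2v)+o(\tau))$.

The upper bound is Chernoff's. For the lower bound, tilt the law by $e^{-\lambda Y}$ with $\lambda>\mu/v$. By (8) and Chernoff's bound, $Y/\tau$ tends to $\mu-\lambda v<0$ in probability under the tilted law. Undoing the tilt gives $P(Y<0)\ge\exp(-\tau\lambda^2v/2-o(\tau))$. Now let $\lambda\downarrow\mu/v$.

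The Bayes classifier has coefficients $\operatorname{artanh}\eta_j$. Its margin satisfies (8) with $\mu=v=1$, so $\varepsilon_*=e^{-\tau/2+o(\tau)}$.

*2) Expansions.* For $0<\lambda\le2$ and $|z|\le1$,
$$\left|\ln(\cosh\lambda\alpha-z\sinh\lambda\alpha)-\tfrac12\lambda^2\theta^2+\lambda\theta z\right|\le C(|\theta|c+\theta^2z^2). \tag{9}$$
For $|\theta|\le1/4$, this is Taylor's formula. For $|\theta|>1/4$, use $|\alpha|\le c+\ln2$ and $c\ge1/32$.

Lemma 2 gives $\sum_t|\theta_t|c_t=o_P(\tau)$. Also, $\theta^2z^2\le\delta^2z^2+2c\,\mathbf 1\{|\theta|>\delta\}$. Hence the errors in (9) sum to $o_P(\tau)$ whenever $\sum_tz_t^2=O_P(\tau)$.

Let $u_t,u_t'$ be distributions determined before round $t$, with $\|u_t\|_2^2\le Q_t$. Then $\mathbb E\sum_t\langle u_t,\xi_t\rangle^2=O(\tau)$. Since $|\langle u'_t,\xi_t\rangle|\le1$, (5) and Doob's inequality give, uniformly in $r$,
$$\sum_{t\le r}\langle u_t,\xi_t\rangle\langle u_t',\xi_t\rangle=\tau_r+\sum_{t\le r}(1-\eta_t^2)\langle u_t,u_t'\rangle+o_P(\tau), \tag{10}$$
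where $\tau_r=\sum_{t\le r}\eta_t^2$. Put $S_r=\sum_{t\le r}\theta_t^2$. By (7) and (10),
$$S_M=\tau+\sum_tQ_t+o_P(\tau),\qquad S_M\le8\tau+o_P(\tau). \tag{11}$$

The sum $\sum_t\eta_t(\theta_t-\eta_t)$ has mean zero and variance at most $\tau$. Thus (9), with $z=\eta_t$, shows that the margin $Y=yF_M(x)$ of a test example satisfies, given the sample,
$$\ln\mathbb Ee^{-\lambda Y}=\lambda^2S_M/2-\lambda\tau+o_P(\tau). \tag{12}$$
By (8), (11) and (12), it suffices to prove that $S_M/\tau\to1/G(\kappa,\nu)$ in probability. For $\nu=0$, this follows from (11), since $Q_t=1/n$. Assume now that $\nu>0$.

*3) Moments of the training margins.* Put
$$m_{r,i}=\sum_{t\le r}\alpha_t\xi_{t,i},\qquad\Phi_r(\lambda)=\ln\sum_ie^{-\lambda m_{r,i}}.$$
The function $\Phi_r$ is convex, and $\Phi_r(\lambda)/\lambda$ is nonincreasing for $\lambda>0$.

Fix $\lambda\in(0,\nu]$, and let $u_t$ be proportional to $e^{-\lambda m_{t-1}}$. By convexity, $\ln\|u_t\|_2^2=\Phi_{t-1}(2\lambda)-2\Phi_{t-1}(\lambda)$ is nondecreasing in $\lambda$. At $\lambda=\nu$ we have $u_t=w_t$, so $\|u_t\|_2^2\le Q_t$. The increment $\Phi_t(\lambda)-\Phi_{t-1}(\lambda)$ is the logarithm in (9) with $z=\langle u_t,\xi_t\rangle$. Therefore, uniformly in $r$,
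$$\Phi_r(\lambda)=\ell+\tfrac12\lambda^2S_r-\lambda\tau_r-\lambda D_r(\lambda)+o_P(\tau), \tag{13}$$
where
$$D_r(\lambda)=\sum_{t\le r}(1-\eta_t^2)\langle w_t,u_t\rangle\ge0 .$$
The term $D_r$ is the feedback of the weights on the coefficients. For $\lambda=\nu$, we have $z=\theta_t$, and (9) gives directly
$$\Phi_M(\nu)=\ell-(\nu-\nu^2/2)S_M+o_P(\tau). \tag{14}$$
Finally, (4), (10) and $\langle w_t,w_1\rangle=1/n$ show that the mean training margin is
$$\sum_t\alpha_t\bar z_t=\tau+o_P(\tau). \tag{15}$$

Place all the problems on one probability space. Every subsequence has a further subsequence along which the errors in (11) and (13)–(15) are almost surely $o(\tau)$, for all $\lambda$ in a countable dense subset of $(0,\nu]$. Below, $\lambda$ and $\lambda'$ belong to this subset. Fix such an outcome, and pass to a subsequence on which $S_M/\tau\to s$. By (11), $s\in[1,8]$. It remains to show that $s=1/G(\kappa,\nu)$.

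Put $g(\lambda)=\kappa/2-\lambda+\lambda^2s/2$ and $\lambda_*=\sqrt{\kappa/s}$. By (13),
$$\limsup\Phi_M(\lambda)/\tau\le g(\lambda). \tag{16}$$

*4) Feedback is negligible below $\lambda_*$.* We claim that
$$\Phi_M(\lambda)/\tau\to g(\lambda)\qquad\text{for }\lambda<\min\{\nu,\lambda_*\}. \tag{17}$$
Choose $\lambda'$ strictly between $\lambda$ and $\min\{\nu,\lambda_*\}$, and put $\omega=(1-\lambda/\lambda')(\kappa-\lambda\lambda's)/2>0$. Apply (13) at both $\lambda$ and $\lambda'$, and use $S_r\le S_M$. Uniformly in $r$,
$$\ln\max_iu_{r+1,i}\le\frac{\lambda}{\lambda'}\Phi_r(\lambda')-\Phi_r(\lambda)\le-\omega\tau+D_r(\lambda)+o(\tau).$$
The next increment of $D_r(\lambda)$ is at most $\max_iu_{r+1,i}$. Since $\ln M=o(\tau)$, induction on $r$ gives $D_r(\lambda)\le re^{-\omega\tau/2}\le1$ for all sufficiently large problems. This proves (17).

*5) Identification of $s$.* Suppose first that $\lambda_*\ge\nu$. Extending secants of the convex function $\Phi_M$ and using (17) gives $\liminf\Phi_M(\nu)/\tau\ge g(\nu)$. With (14), this yields $s\le1$. Hence $s=1$ and $\kappa\ge\nu^2$.

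Suppose next that $0<\lambda_*<\nu$. Then
$$g'(\lambda_*)=g(\lambda_*)/\lambda_*=\sqrt{\kappa s}-1.$$
Monotonicity of $\Phi_M(\lambda)/\lambda$ and (16), with $\lambda\to\lambda_*$, bound $\Phi_M(\nu)/\tau$ from above. Secants just below $\lambda_*$ and (17) bound it from below. The two bounds coincide, so
$$\Phi_M(\nu)/\tau\to\nu(\sqrt{\kappa s}-1). \tag{18}$$
This also holds if $\lambda_*=0$. In that case, the upper bound follows by letting $\lambda\downarrow0$, and the lower bound follows from Jensen's inequality and (15).

Comparing (14) with (18) gives
$$(1-\nu/2)s+\sqrt{\kappa s}=1+\kappa/(2\nu). \tag{19}$$
Since $s>\kappa/\nu^2$, the left side exceeds $\kappa/\nu^2+\kappa/(2\nu)$, which forces $\kappa<\nu^2$. Thus the two cases correspond exactly to $\kappa\ge\nu^2$ and $\kappa<\nu^2$. Solving (19) as a quadratic in $\sqrt s$ gives $s=1/G(\kappa,\nu)$. ∎

## APPENDIX D: PROOF OF THEOREM 4

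With independent weights, a one-bit view has edge zero after its first use. The number of distinct selected views is $(1-e^{-\rho}+o_P(1))M$, and Theorem 3 with $\nu=0$ applies to them. We turn to shared weights.

*1) Conditioning on the sample.* Let $\xi^j\in\{\pm1\}^n$ record where view $j$ is correct. By Hoeffding's inequality and a union bound, the following hold with probability tending to one.

- Each $\xi^j$ has mean at most $\delta=\eta^{1/8}$ in absolute value.
- For each product of at most four coordinates, the average over $j$ is within $C\sqrt{\ell/M}=o(\eta^4)$ of its expectation.

Fix such a sample, so that only the selected views $j_t$ are random. Then (5) holds for all distributions $u,u'$ up to an error $o(\eta^4)$, and
$$\mathbb E_t\langle u,\xi_t\rangle^4\le C(\eta^2+\|u\|_2^2)^2. \tag{20}$$
Consequently, (7), the first two assertions of Lemma 2, the choice of $q$, and (10) remain valid, with $\tau_r=r\eta^2$. We must replace the use of (6) in the last assertion of Lemma 2.

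*2) Exceptional rounds.* Give each round a reference distribution $u$. A light round $t$ uses $w_t$. A heavy round uses $w_{t^*}$ if $|\theta_{t^*-1}|\le\delta$, and $w_{t^*-1}$ otherwise. In every case, $\|u\|_2^2\le4q$. Call the round *exceptional* if $|\langle u,\xi_t\rangle|>\delta$.

By (20), this has conditional probability $O(\eta^{5/2})$. The number $X$ of exceptional rounds thus has mean $O(\tau\eta^{1/2})$, and $(X+1)\ell=o_P(\tau)$.

The right side of (2) never exceeds $\ln2$. Sum (2) over each heavy run, starting at the round of its reference distribution. Using (3) in the nonexceptional rounds gives
$$\sum_{\text{heavy, nonexceptional}}c_t\le4\sum_{\text{heavy}}\langle u,\xi_t\rangle^2+2X\ln2=o_P(\tau).$$
Hence the errors in (9) sum to $o_P(\tau)$ over the nonexceptional rounds.

Let $V_r=\sum_{t\le r}c_t$, and let $V_r'$ be the same sum without the exceptional rounds. We have $\Phi_r(1)=\ell-V_r$ and $0\le\Phi_r(\lambda)/\lambda-\Phi_r(1)\le\ell/\lambda$ for $0<\lambda\le1$. Compare the increments of these two functions over the at most $X+1$ intervals of nonexceptional rounds. By (9) and (10), uniformly in $r$,
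$$-V_r'\le\lambda S_T/2-r\eta^2+X+(X+1)\ell/\lambda+o_P(\tau).$$
Since $\lambda>0$ is arbitrary, $V_r'\ge r\eta^2-o_P(\tau)$. Conversely, Jensen's inequality, (4) and (10) give
$$V_r\le\sum_{t\le r}\alpha_t\bar z_t\le\sum_{t\le r}\theta_t\bar z_t+\delta V_T=r\eta^2+o_P(\tau).$$
So the exceptional rounds contribute $o_P(\tau)$, and Lemma 2 holds in full. Also, uniformly in $r$,
$$V_r=r\eta^2+o_P(\tau),\qquad S_T=2\rho\tau+o_P(\tau). \tag{21}$$

*3) The coefficients.* Let $b_{r,j}$ be the sum of $\theta_t$ over the visits to view $j$ up to round $r$. By (4), $b_r$ differs from the coefficient vector of $F_r$ by $o_P(\tau)$ in $\ell_1$ norm, uniformly in $r$. By (5), $\eta\sum_jb_{T,j}=\rho\tau+o_P(\tau)$. Furthermore,
$$\|b_T\|_2^2=S_T+2\sum_tb_{t-1,j_t}\theta_t .$$
The conditional mean of the $t$th summand is
$$\frac1M\sum_jb_{t-1,j}\langle w_t,\xi^j\rangle=\frac{\langle w_t,m_{t-1}\rangle+o_P(\tau)}M=\frac{V_{t-1}+o_P(\tau)}M .$$
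The last step holds because $\langle w_t,m_{t-1}\rangle+\Phi_{t-1}(1)$ is the entropy of $w_t$, which lies in $[0,\ell]$.

With probability tending to one, no view is visited more than $\ln M$ times. Stopped when this first fails, the centered sum has variance $O(\tau\ln^2M)=o(\tau^2)$. Hence (21) gives
$$\|b_T\|_2^2=(2\rho+\rho^2)\tau+o_P(\tau).$$

We next show that large coefficients are negligible. Let round $t$ be the $N_t$th visit to its view. By (20) and Cauchy–Schwarz, $\mathbb E_tN_t^2\theta_t^2\le CB(\eta^2+Q_t)$, where $B^2$ is the average over views of $(1+\text{final visit count})^4$. Since $B=O_P(1)$, these conditional means sum to $O_P(\tau)$. Stopping and Markov's inequality give $\sum_tN_t^2\theta_t^2=O_P(\tau)$.

Split $b_T=b'+b''$, where $b'$ contains the first $K$ visits to each view. By Hölder's inequality and Cauchy–Schwarz,
$$\|b'\|_3^3\le K^2\sum_t|\theta_t|^3=o_P(\tau),\qquad\|b''\|_2^2\le\frac1K\sum_tN_t^2\theta_t^2 .$$
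Letting $K$ be large shows that $\sum_j\min\{b_{T,j}^2,|b_{T,j}|^3\}=o_P(\tau)$.

For $0<\lambda\le2$, the function $b\mapsto\ln(\cosh\lambda b-\eta\sinh\lambda b)$ is $\lambda$-Lipschitz and equals
$$\lambda^2b^2/2-\lambda\eta b+O(\min\{b^2,|b|^3\}+\eta^2b^2).$$
Summing over views, the test margin satisfies (8) in probability, with $\mu=\rho$ and $v=2\rho+\rho^2$. Since $\mu^2/v=\rho/(\rho+2)$, the theorem follows. ∎

## APPENDIX E: PROOF OF THEOREM 5

By Hoeffding's inequality, with probability at least $1-ne^{-k/32}-8/M=1-o(1)$, the sample has two properties.

- Every example has at least $3k/4$ correct strong bits.
- In every view, each correctness pattern has empirical frequency within $\sqrt{(\ln M)/n}=o(\eta)$ of its probability.

Fix such a sample.

*1) Independent weights.* The empirical exponential loss of each view is strictly convex and coercive in that view's coefficients. The product of these losses is bounded away from zero, and round $t$ multiplies it by $e^{-c_t}$. Thus the greedy edges tend to zero, and so do all the gradients. The coefficients of each view therefore converge to its minimizer.

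For a weak view, let $e_+$ and $e_-$ be the sum and the difference of its two limiting coefficients. Each is half the logarithm of a ratio of two pattern frequencies. Hence $e_+=\frac12\ln2+o(1)$ and $e_-=o(\eta)$. The population exponential loss of the view is
$$2\eta e^{-e_+}+\eta e^{e_+}+(1-3\eta)\cosh e_-=1-(3-2\sqrt2-o(1))\eta\le1-\eta/6 .$$
For a strong view it is below one. By conditional independence, the limiting classifier satisfies
$$\mathbb Ee^{-yF(x)}\le e^{-(M-k)\eta/6}<\exp(-10^{-5}k^2).$$
This loss is continuous in the coefficients and bounds the error, which proves part 1.

*2) Rewards under shared weights.* Under any weights, the strong edges average at least $1/2$. Since $1-\sqrt{1-\theta^2}\ge\theta^2/2$, the strong rewards average at least $1/8$. Greedy selection therefore collects at least $T/8$, and a run as in part 3 collects at least $T/40$.

Put $\beta=1/(3200k^2)$. An exploring rule has $\mathbb E_tr_t\ge0.01k/(8M)=4\beta$. Since $e^{-r}\le1-r/2$ on $[0,1]$, the process $\exp(2\beta T-\sum_{t\le T}r_t)$ is a supermartingale. By Ville's inequality, it stays below $e^3$ forever with probability greater than 0.95. In every case, we may thus assume that
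$$\sum_{t\le T}r_t\ge\beta T\quad\text{if }T\ge T_0:=3/\beta=9600k^2 .$$

Let $A_s$ be the $\ell_1$ norm of the strong coefficients of $F_T$. On a test example, the strong views contribute exactly $-A_s$ to the margin with probability at least $8^{-k}$, independently of the weak views. Given that exactly one of its bits is correct, a weak view makes a symmetric contribution.

*3) Short runs.* If $T<T_0$, at most $T_0$ weak views have been used. All of them have exactly one correct bit with probability at least $(1-3\eta)^{T_0}\ge e^{-3.84k}$. Thus
$$\operatorname{err}(F_T)\ge\tfrac12\,8^{-k}e^{-3.84k}\ge e^{-6k}.$$

*4) Long runs.* Let $T\ge T_0$, $V=\sum_tc_t$ and $A=\sum_t|\alpha_t|$. Since $c_t=-\ln(1-r_t)\ge r_t$, we have $V\ge\beta T$. By (4) and Cauchy–Schwarz,
$$A\le V+\sqrt{2TV}\le(1+80k)V,$$
so $\eta A\le V/100$.

By Jensen's inequality, $V$ is at most the mean training margin. Every weak bit has an unweighted empirical edge of at most $2\eta$ in absolute value. Therefore $V\le A_s+2\eta A$, and $A_s\ge0.98V$.

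On a test example, consider the weak views whose bits are both correct or both wrong. Their total contribution has expected absolute value at most $3\eta A\le0.03V$. By Markov's inequality, it is less than $A_s$ with probability at least 0.96. Conditionally on these views and their values, the other weak views contribute symmetrically. Hence
$$\operatorname{err}(F_T)\ge0.48\cdot8^{-k}\ge e^{-6k},$$
which proves parts 2 and 3. ∎

## REFERENCES

[1] J. Peng, A. J. Aved, G. Seetharaman, and K. Palaniappan, "Multiview boosting with information propagation for classification," *IEEE Trans. Neural Netw. Learn. Syst.*, 2018.

[2] A. Y. Ng and M. I. Jordan, "On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes," in *Proc. NIPS*, 2001.

[3] D. P. Helmbold and P. M. Long, "On the necessity of irrelevant variables," *J. Mach. Learn. Res.*, 2012.

[4] N. S. Chatterji and P. M. Long, "Foolish crowds support benign overfitting," *J. Mach. Learn. Res.*, 2022.

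[5] S. Dasgupta and P. M. Long, "Boosting with diverse base classifiers," in *Proc. COLT*, 2003.

[6] Z. Barutcuoglu, P. M. Long, and R. A. Servedio, "One-pass boosting," in *Proc. NIPS*, 2007.

[7] M. M. Høgsgaard, K. G. Larsen, and M. Ritzert, "AdaBoost is not an optimal weak to strong learner," in *Proc. ICML*, 2023.

[8] T. Liang and P. Sur, "A precise high-dimensional asymptotic theory for boosting and minimum-ℓ1-norm interpolated classifiers," *Ann. Statist.*, 2022.

[9] G. Rätsch and M. K. Warmuth, "Efficient margin maximizing with boosting," *J. Mach. Learn. Res.*, 2005.

[10] M. Telgarsky, "Margins, shrinkage, and boosting," in *Proc. ICML*, 2013.

[11] J. Kivinen and M. K. Warmuth, "Boosting as entropy projection," in *Proc. COLT*, 1999.

[12] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, 1981.

[13] E. Buffet, A. Patrick, and J. V. Pulé, "Directed polymers on trees: A martingale approach," *J. Phys. A*, 1993.

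[14] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, 2018.

[15] F. W. Gehring, "The $L^p$-integrability of the partial derivatives of a quasiconformal mapping," *Acta Math.*, 1973.

[16] J. H. Friedman, "Greedy function approximation: A gradient boosting machine," *Ann. Statist.*, 2001.
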